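\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bs}{\beta^\star}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\bmin}{\beta_{\min}}

\title{Sign Consistency of the Generalized Elastic Net\\
from the Law of Large Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Zhu, Adjakossa,
L\'evy-Leduc and Tern\`es that the generalized Elastic Net is sign consistent
under their Generalized Irrepresentable Condition (GIC). Completing a square
shows that, on the designs singled out by their hypotheses, the signs are
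recovered for every noise vector in a ball of radius $r\sqrt n$, where $r$
exceeds the standard deviation of the noise. The weak law of large numbers then
finishes the proof. No subdifferential calculus, exponential tail bound, maximal
inequality or conditioning is used, and all the original constants are kept. The
original statement has two misprints. We prove it in the form used in the
original proof and show that both corrections are necessary.
\end{abstract}

\noindent\textbf{Key words:} Elastic Net; Irrepresentable Condition; Sign
recovery; Bounded noise.

\section{Introduction}

Variable selection aims at finding which covariates enter a regression model.
Suppose that we observe
\begin{equation}\label{lm}
y=X\bs+\epsilon,
\end{equation}
where $X$ is an $n\times p$ matrix and $\epsilon\sim\mathcal N(0,\sigma^2I_n)$.
We order the covariates so that the nonzero entries of $\bs$ are the first $q$.
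The subscripts $1$ and $2$ on a vector or a matrix refer to the blocks given by
the first $q$ and the last $p-q$ covariates, and we put
\[
s=\sign(\bs_1),\qquad \bmin=\min_{j\le q}|(\bs_1)_j|,\qquad C=X'X/n.
\]
Here $A'$ is the transpose of $A$. Its operator norm is
$\norm{A}=\lambda_{\max}(AA')^{1/2}$. An estimator $\bh$ is \emph{sign
consistent} if $\bP(\sign\bh=\sign\bs)\to1$, where signs are taken entrywise and
$\sign 0=0$.

For the Lasso \cite{Tib}, Zhao and Yu \cite{ZY} tied this property to the
Irrepresentable Condition $\norm{C_{21}C_{11}^{-1}s}_\infty\le1-\alpha$, and
Wainwright \cite{Wai} found the sample size it requires. Fuchs \cite{Fuchs} and
Tropp \cite{Tropp} gave deterministic recovery results for bounded noise. The
Elastic Net \cite{ZH} adds a ridge penalty, and its sign consistency in high
dimension was studied by Jia and Yu \cite{JY}. General quadratic penalties are
treated in \cite{SCT,HG,DPSC}.

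Zhu, Adjakossa, L\'evy-Leduc and Tern\`es \cite{ZALT} work under the following
assumption.
\begin{itemize}
\item[(A1)] The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, with
$\Sigma$ positive definite.
\end{itemize}
For $\lambda,\eta>0$, they minimize
$\norm{y-X\Sigma^{-1/2}\widetilde\beta}_2^2
+\lambda\norm{\Sigma^{-1/2}\widetilde\beta}_1+\eta\norm{\widetilde\beta}_2^2$
and multiply the minimizer by $\Sigma^{-1/2}$. In other words, their generalized
Elastic Net estimator $\bh$ minimizes
\begin{equation}\label{L}
L(\beta)=\norm{y-X\beta}_2^2+\eta\,\beta'\Sigma\beta+\lambda\norm{\beta}_1 .
\end{equation}
Their hypotheses involve the positive definite matrix $G=C+(\eta/n)\Sigma$ and
\begin{gather}
H_A=n^{-1/2}G_{11}^{-1}X_1',\qquad
H_B=n^{-1/2}\bigl(G_{21}G_{11}^{-1}X_1'-X_2'\bigr),\nonumber\\
g=G_{21}G_{11}^{-1}\Bigl(s+\frac{2\eta}{\lambda}\Sigma_{11}\bs_1\Bigr)
-\frac{2\eta}{\lambda}\Sigma_{21}\bs_1 .\label{g}
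\end{gather}
The Generalized Irrepresentable Condition (GIC) asks that, for some constants
$\alpha,\delta_4>0$ and uniformly in $j$,
\begin{equation}\label{GIC}
\bP(|g_j|\le1-\alpha)=1-o\bigl(e^{-n^{\delta_4}}\bigr).
\end{equation}

The main result of \cite{ZALT} is that $\bh$ is sign consistent under GIC and
some eigenvalue conditions. Its proof bounds a failure probability for each
coordinate and adds up the bounds, which calls for strong tail estimates. We
observe that the hypotheses allow the noise to point in the worst possible
direction. Only its length matters, and the law of large numbers determines that
length.

Section~\ref{sec:theo} states the results. Section~\ref{sec:ex} examines the
assumptions on a numerical example and compares our argument with earlier ones.
A brief discussion follows in Section~\ref{sec:disc}. The whole proof of the
theorem is in Sections~\ref{sec:prooflem} and~\ref{sec:proofthm}, and it uses
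nothing from Section~\ref{sec:ex}.

\section{Theoretical results}\label{sec:theo}

We begin with a lemma in which nothing is random. Write
\[
\ell=\frac{\lambda}{2n},\qquad \rho=\frac{\eta}{n},\qquad
e=\frac{\epsilon}{\sqrt n}.
\]

\begin{lem}\label{lem}
Let $X$ and $\epsilon$ be arbitrary, and let $y$ be given by \eqref{lm}. Let
$M_2,\alpha>0$ and suppose that
\begin{equation}\label{upper}
\frac{\lambda}{n}<\frac{2\bmin}{3M_2\sqrt q},\qquad
\frac{\eta}{n}<\frac{\bmin}{3M_2\,\lambda_{\max}(\Sigma_{11})\,\norm{\bs_1}_2}.
\end{equation}
Then $\sign\bh=\sign\bs$ as soon as
\[
\norm{G_{11}^{-1}}\le M_2,\qquad \norm{g}_\infty\le1-\alpha,\qquad
\norm{H_Ae}_2\le\bmin/3,\qquad \norm{H_Be}_2\le\alpha\ell .
\]
\end{lem}

The next statement is Theorem~2.2 of \cite{ZALT}. The dimension $p$, the matrix
$\Sigma$ and the tuning parameters may depend on $n$. The case where $q$,
$\bs_1$ and $\sigma$ also vary is considered in Section~\ref{sec:ass}.

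\begin{thm}\label{thm}
Consider Model \eqref{lm} under {\rm(A1)}, where $p=p_n$ satisfies
$p_ne^{-n^\delta}\to0$ for every $\delta>0$. Let $M_1,M_2,M_3,\alpha$ be positive
constants with
\begin{equation}\label{const}
M_1<\frac{\bmin^2}{9\sigma^2},\qquad
\frac{\sqrt{2+\sqrt2}\,\sqrt{M_3}\,\sigma}{\alpha}<\frac{\bmin}{3M_2\sqrt q}.
\end{equation}
Let $\lambda,\eta>0$ satisfy GIC \eqref{GIC} and, for all large $n$, both
\eqref{upper} and
\begin{equation}\label{lower}
\frac{\lambda}{n}\ge\frac{2\sqrt{2+\sqrt2}\,\sqrt{M_3}\,\sigma}{\alpha}.
\end{equation}
Finally, suppose that for $i=1,2,3$ the $i$th of the bounds
\begin{equation}\label{eig}
\lambda_{\max}(H_AH_A')\le M_1,\qquad
\lambda_{\max}(G_{11}^{-1})\le M_2,\qquad
\lambda_{\max}(H_BH_B')\le M_3
\end{equation}
holds with probability $1-o(e^{-n^{\delta_i}})$, for some $\delta_i>0$. Then
\[
\bP\bigl(\sign\bh=\sign\bs\bigr)\to1\qquad\text{as }n\to\infty.
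\]
\end{thm}

Two misprints of \cite{ZALT} are corrected here. First, the growth condition is
printed there as $p_n\exp(n^{-\delta})\to0$, which no sequence of positive
integers satisfies. Second, the display defining GIC \cite[Eq.~(12)]{ZALT} omits
the factor $\Sigma_{11}$ of \eqref{g}. That factor is present in Lemma~2.1 of
\cite{ZALT}, and also where GIC is invoked and summed over $j$ in
\cite[Section~5.2]{ZALT}. It appears as well in the related conditions of
\cite{SCT,DPSC}. Without it the theorem is false, as we show next.

\section{A numerical example and comparisons}\label{sec:ex}

\subsection{On the assumptions of Theorem \ref{thm}}\label{sec:ass}

\paragraph{The factor $\Sigma_{11}$ is needed.}
We use the following obstruction. Its proof, in Section~\ref{sec:proofprop},
adapts Wainwright's symmetry argument for the Lasso \cite{Wai}.

\begin{prop}\label{prop}
Consider Model \eqref{lm} under {\rm(A1)}, with $\epsilon$ independent of $X$. If
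$\norm{\Sigma_{21}\Sigma_{11}^{-1}s}_\infty>1$, then
$\bP(\sign\bh=\sign\bs)\le1/2$ for all $n$ and all nonrandom $\lambda,\eta>0$.
\end{prop}

Let $g^\circ$ be \eqref{g} with the factor $\Sigma_{11}$ left out. Take $p=3$,
$q=2$, $\sigma=1$, noise independent of the design, and
\[
\Sigma=\begin{pmatrix}2&0&2\\0&2&2\\2&2&5\end{pmatrix},\qquad
\bs=\begin{pmatrix}100\\100\\0\end{pmatrix},\qquad
\lambda=20n,\qquad \eta=\frac n{10}.
\]
Choose $M_1=M_2=1$, $M_3=2$ and $\alpha=1/2$. Conditions \eqref{upper},
\eqref{const} and \eqref{lower} hold, because $1<10^4/9$,
$10.45\ldots<20<47.14\ldots$ and $0.1<0.117\ldots$.

The three eigenvalues in \eqref{eig} and the number $g^\circ$ are continuous
functions of $C$ that do not depend on $n$. At $C=\Sigma$ they equal $50/121$,
$5/11$, $1$ and $0$. Hence \eqref{eig} and $|g^\circ|\le1-\alpha$ hold when $C$
lies in a fixed neighborhood of $\Sigma$. Each entry of $C$ is a mean of i.i.d.\
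variables whose moment generating function is finite near $0$. By Chernoff's
bound, $C$ leaves that neighborhood with probability $O(e^{-cn})$ for some $c>0$.

Thus all the hypotheses hold with $g^\circ$ in place of $g$ and every
$\delta_i=1/2$. But $\Sigma_{21}\Sigma_{11}^{-1}s=2$, so $\bh$ is not sign
consistent.

\paragraph{The parameters may vary with $n$.}
Let $q$, $\bs_1$ and $\sigma$ depend on $n$, and put
$\kappa=\bmin^2/(9M_1\sigma^2)>1$. The argument of \cite{ZALT} then needs
$q\exp\{-\frac n2(\kappa-\sqrt{2\kappa-1})\}\to0$. This forces
$n(\kappa-1)^2\to\infty$, since $\kappa-\sqrt{2\kappa-1}\le(\kappa-1)^2/2$. Our
proof needs only
\[
\bP\bigl(\norm{e}_2^2/\sigma^2>\min(\kappa,2+\sqrt2)\bigr)\to0.
\]
As $\norm{e}_2^2/\sigma^2$ has mean $1$ and variance $2/n$, this follows from
$n(\kappa-1)^2\to\infty$ by Chebyshev's inequality. So no case reached by the
original argument is lost.

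If $\epsilon$ is independent of $X$, no condition on $\kappa$ is needed, and both
hypotheses involving $M_1$ can be deleted. Indeed, they serve only to bound
$\norm{H_Ae}_2$. We have
$H_AH_A'=G_{11}^{-1}C_{11}G_{11}^{-1}\preceq G_{11}^{-1}$. On the event
$\norm{G_{11}^{-1}}\le M_2$, Markov's inequality and the second part of
\eqref{const} therefore give
\[
\bP\bigl(\norm{H_Ae}_2>\bmin/3\bigm|X\bigr)
\le\frac{9\sigma^2qM_2}{n\bmin^2}\le\frac{\alpha^2}{nM_2M_3}\to0 .
\]

\subsection{Comparison with other proofs}

The only earlier proof of Theorem~\ref{thm} that we know is that of \cite{ZALT}.
When the noise is independent of the design, one could also adapt the standard
primal--dual witness proof for the Lasso \cite{Wai}; see \cite{JY} for the
Elastic Net. The table lists what each route requires.

\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
 & Proof in \cite{ZALT} & Standard route & This paper\\
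\midrule
Optimality & augmented data and & subgradient conditions & one identity\\
 & subgradient conditions & & \\
Noise variables & one per coordinate & one per coordinate & $\norm{\epsilon}_2$\\
Probabilistic tool & $\chi^2$ bound of \cite{LM}, twice, & Gaussian tail or
 & weak law of\\
 & and union bounds & maximal inequalities & large numbers\\
Independence of $X$, $\epsilon$ & not used & used & not used\\
\bottomrule
\end{tabular}
\end{center}

The ingredients of our proof are classical. The pair $(b,z)$ in
Section~\ref{sec:prooflem} is the usual candidate and certificate
\cite{Fuchs,ZY,Wai}, and it also underlies \cite{ZALT}. There is no choice in
this, since $\bh=b$ whenever the signs are correct
(Section~\ref{sec:proofprop}). Identity \eqref{square} is the familiar expansion
of a penalized criterion in terms of the Bregman distance of the penalty; compare
\cite{BO}. Sign recovery over a whole ball of noise vectors is the point of view
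of Fuchs \cite{Fuchs}. Finally, \cite{ZALT} also compares each noise coordinate
with $\norm{\epsilon}_2$, but only after taking a union bound.

The simplification comes from bounding the two blocks as vectors before any
probability is taken. A single noise event then serves all $p$ coordinates. Its
probability no longer has to be estimated at any rate, so the tail computations
disappear. One union bound remains, and only because GIC is stated coordinate by
coordinate.

\section{Discussion}\label{sec:disc}

We have derived the theorem of \cite{ZALT} from a deterministic statement about
bounded noise. The proof uses (A1) only to know that $\Sigma$ is positive
definite. It uses the law of the noise only through the convergence
$\norm{\epsilon}_2^2/n\to\sigma^2$ in probability. It therefore applies unchanged
to non-Gaussian designs satisfying \eqref{GIC} and \eqref{eig}, and to centered
i.i.d.\ errors with only a finite variance, even if they depend on the design.
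The number $2+\sqrt2$ can be replaced by any constant greater than $1$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem}}\label{sec:prooflem}

Define
\[
u=H_Ae-G_{11}^{-1}(\ell s+\rho\Sigma_{11}\bs_1),\qquad
b=\begin{pmatrix}\bs_1+u\\0\end{pmatrix},\qquad
z=\begin{pmatrix}s\\g-H_Be/\ell\end{pmatrix}.
\]
Substituting $y=X\bs+\sqrt n\,e$, then the value of $u$, and using
$\rho/\ell=2\eta/\lambda$, we get
\begin{equation}\label{score}
\frac{X'y}{n}-Gb=
\begin{pmatrix}
n^{-1/2}X_1'e-\rho\Sigma_{11}\bs_1-G_{11}u\\
n^{-1/2}X_2'e-\rho\Sigma_{21}\bs_1-G_{21}u
\end{pmatrix}=\ell z .
\end{equation}
The hypotheses give $\norm{z}_\infty\le1$ and
\[
\norm{u}_2\le\norm{H_Ae}_2+M_2\,\ell\sqrt q
+M_2\,\rho\,\lambda_{\max}(\Sigma_{11})\norm{\bs_1}_2
<\frac{\bmin}3+\frac{\bmin}3+\frac{\bmin}3 .
\]
Hence $\sign b=\sign\bs$, and so $z'b=\norm{b}_1$. By \eqref{score}, the
quadratic part of $L$ has gradient $-\lambda z$ at $b$. Expanding it around $b$
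gives, for every $\beta\in\R^p$,
\begin{equation}\label{square}
L(\beta)-L(b)=n(\beta-b)'G(\beta-b)+\lambda\bigl(\norm{\beta}_1-z'\beta\bigr).
\end{equation}
The first term is positive for $\beta\ne b$. The second is nonnegative because
$\norm{z}_\infty\le1$. Thus $b$ is the unique minimizer of $L$, that is,
$\bh=b$.\qed

\subsection{Proof of Theorem \ref{thm}}\label{sec:proofthm}

By \eqref{const},
\[
r:=\min\Bigl\{\frac{\bmin}{3\sqrt{M_1}},\ \sigma\sqrt{2+\sqrt2}\Bigr\}>\sigma .
\]
The weak law of large numbers gives $\norm{e}_2^2\to\sigma^2$ in probability, so
$\bP(\norm{e}_2>r)\to0$. By GIC,
$\bP(\norm{g}_\infty>1-\alpha)\le p_n\,o(e^{-n^{\delta_4}})\to0$. Hence, with
probability tending to $1$, we have $\norm{e}_2\le r$,
$\norm{g}_\infty\le1-\alpha$ and the three bounds \eqref{eig}. In that case, for
large $n$, the choice of $r$ and \eqref{lower} give
\[
\norm{H_Ae}_2\le r\sqrt{M_1}\le\bmin/3,\qquad
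\norm{H_Be}_2\le r\sqrt{M_3}\le\alpha\ell,
\]
and Lemma~\ref{lem} yields $\sign\bh=\sign\bs$.\qed

\subsection{Proof of Proposition \ref{prop}}\label{sec:proofprop}

Define $b$ and $z$ as in Section~\ref{sec:prooflem}. Identity \eqref{score} holds
without the hypotheses of the lemma. Suppose that $\sign\bh=\sign\bs$, and put
$v=X'y/n-G\bh$. Since $\bh$ minimizes $L$ along each coordinate direction,
$v_1=\ell s$ and $\norm{v_2}_\infty\le\ell$. The first relation and \eqref{score}
give $G_{11}\bh_1=G_{11}b_1$, so $\bh=b$ and $v=\ell z$. Correct signs therefore
require $\norm{z_2}_\infty\le1$.

Let $R=\Sigma_{21}\Sigma_{11}^{-1}$. By (A1), $E=X_2-X_1R'$ is a centered Gaussian
matrix independent of $(X_1,\epsilon)$. Write \eqref{score} as
$\ell z=X'(y-X_1b_1)/n-\rho\Sigma b$ and subtract $R$ times the first block from
the second. The terms in $\rho$ cancel, leaving
\[
z_2=Rs+\frac{E'(y-X_1b_1)}{n\ell}.
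\]
The vector $y-X_1b_1$ is a function of $(X_1,\epsilon)$, so the law of $z_2$ is
symmetric about $Rs$. If $|(Rs)_j|>1$, it follows that $|(z_2)_j|>1$ with
probability at least $1/2$.\qed

\end{document}
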